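# On the termination of SVM$^{light}$ algorithm with indefinite kernels and no proximal point term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SVM$^{light}$ decomposition algorithm, in exact arithmetic, on the quadratic program of support vector machine (SVM) training with a symmetric, possibly indefinite, Hessian $Q$. Palagi and Sciandrone removed the block-wise convexity assumption from its analysis by adding a proximal point term to the subproblems. We examine what happens without that term. Let $q$ be the size of the working set, and let the principal submatrices of $Q$ of order at most $q$ have no eigenvalue below $-\eta\le0$. Then the algorithm meets every tolerance $\epsilon>0$ above an explicit multiple of $\sqrt\eta$ in $O(1/\epsilon^2)$ iterations. For every even $q\ge8$ the order $\sqrt\eta$ is exact: there are matrices arbitrarily close to the positive semidefinite cone, and starting points, for which the algorithm never stops and no limit point is stationary. For every even $q\ge10$ there is a single rational problem on which it is undecidable, given the starting point, whether the algorithm stops. On the same problem the proximal version stops within a fixed number of iterations. Each subproblem met in these examples has only one stationary point, so the failure does not depend on the inner solver.

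*Keywords:* Support vector machines; SVM$^{light}$ algorithm; Indefinite kernels; Proximal point; Undecidability

## 1. Introduction

Training an SVM on points $x^1,\ldots,x^l$ with labels $y\in\{-1,1\}^l$ leads to the problem

$$\min\ f(\alpha)=\tfrac12\alpha'Q\alpha-e'\alpha\qquad\text{s.t.}\quad y'\alpha=0,\quad 0\le\alpha\le Ce, \tag{1}$$

where $l\ge2$, $C>0$, $e$ is the vector of ones and $q_{ij}=y_iy_jK(x^i,x^j)$ for a kernel $K$. Some kernels in common use, such as the sigmoid kernel, may give an indefinite matrix. We therefore assume only that $Q$ is symmetric, and the goal is a Karush–Kuhn–Tucker (KKT) point.

SVM$^{light}$ algorithm [1] ranks the variables by their violation of the KKT conditions and minimizes $f$ over $q$ of them at a time. Lin [2,3] proved its asymptotic convergence and finite termination under the assumption

$$\min_{I:\,|I|\le q}\mathrm{eig}_{\min}(Q_{II})>0. \tag{2}$$

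For convex problems and $q=2$ the assumption is not needed [4,5]. Palagi and Sciandrone [6] removed it for every $q$ by adding a proximal point term to the subproblem, and they observed that their approach extends to nonconvex objectives. They also allowed the two parts of the working set to have any sizes $q_1,q_2\ge1$, with $q=q_1+q_2$. The original rule has $q_1=q_2$.

For convex problems, Takahashi and Nishi [7] later proved finite termination of general decomposition methods with relaxed optimality conditions. List and Simon [8] obtained convergence rates, again in the convex case. For indefinite kernels, refs. [9,10] treat $q=2$, with a safeguard for pairs of nonpositive curvature. To our knowledge, it has remained unknown whether the unmodified algorithm with larger working sets can actually fail, that is, whether the term introduced in ref. [6] repairs the algorithm or only its analysis.

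We show that it repairs the algorithm. Define

$$\eta=\max\Big\{0,\ -\min_{I:\,|I|\le q}\mathrm{eig}_{\min}(Q_{II})\Big\}. \tag{3}$$

Our results for the unmodified algorithm are the following.

* It meets every positive tolerance above an explicit multiple of $\sqrt\eta$, with an explicit iteration bound. If $\eta=0$, all its limit points are KKT points, so the strict inequality in (2) can be made weak (Proposition 4).
* If $\max\{q_1,q_2\}\ge4$, it may run forever at a tolerance of order $\sqrt\eta$, with no KKT limit point (Proposition 5).
* If $\max\{q_1,q_2\}\ge5$, which includes the default $q=10$, its termination is undecidable (Proposition 6). The proximal version instead obeys an explicit bound for every symmetric $Q$ (Proposition 3).
* If $q_1=q_2\ge4$, nontermination also occurs with the sigmoid kernel and $\alpha^0=0$, for a suitable first working set (Proposition 7).

The counterexamples combine two known phenomena. One is Powell's cycling of coordinate search through long steps with vanishing gain [11], which proximal terms are known to prevent [12]. The other is the jamming of feasible direction methods at nearly active bounds [13]. Powell's example uses a prescribed order of the variables, whereas here the gradient must select the wrong variables by itself forever. The counting argument in Lemma 1 is a quantitative form of an idea of ref. [2]. Computations have been embedded in optimization algorithms before, to prove PSPACE-hardness results [14,15].

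Section 2 fixes the notation and states two auxiliary results, and section 3 defines the algorithms. Section 4 contains the positive results and section 5 the counterexamples. Section 6 proves undecidability, and section 7 discusses the limits of the analysis.

## 2. Notation and preliminary results

For a feasible $\alpha$, let $v_i(\alpha)=-y_i(\nabla f(\alpha))_i$ and

$$R(\alpha)=\{i:(\alpha_i<C,\ y_i>0)\text{ or }(\alpha_i>0,\ y_i<0)\},$$
$$S(\alpha)=\{i:(\alpha_i<C,\ y_i<0)\text{ or }(\alpha_i>0,\ y_i>0)\}.$$

Thus $y_i\alpha_i$ can increase when $i\in R(\alpha)$ and can decrease when $i\in S(\alpha)$. We write

$$\mathrm{gap}(\alpha)=\max_{i\in R(\alpha)}v_i(\alpha)-\min_{j\in S(\alpha)}v_j(\alpha),$$

with the value $-\infty$ if one of the sets is empty. This is the quantity $m(\alpha)-M(\alpha)$ of ref. [6]. A feasible point is a KKT point if and only if its gap is nonpositive. Replacing $y$ by $-y$ exchanges $R$ and $S$ and changes the sign of $v$. The positive part, taken componentwise, is denoted by $(\cdot)_+$.

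Two problems of the form (1), with the same labels and with bounds $C$ and $C/s$, are called *equivalent* if the map $\alpha\mapsto\alpha/s$ between their feasible sets divides $f$ by $s$ and preserves all differences $v_i-v_j$. The next two results are proved in the Appendix.

PROPOSITION 1 *Fix $a>0$ and a real $a_0$. Every problem* (1) *with symmetric $Q$ is equivalent to one generated by the sigmoid kernel $K(x,\tilde x)=\tanh(a\,x'\tilde x+a_0)$ on suitable points of $\mathbb R^l$.*

The second result is a version of the known universality of recurrent networks [16,17].

PROPOSITION 2 *There exist an even $\nu$, a $\nu\times\nu$ integer matrix $A$ and a decidable set $X$ of nonnegative integer vectors with the following properties. Along the recursion*

$$\xi^{t+1}=(A\xi^t)_+,\qquad\xi^0\in X,$$

*the component $\xi^t_1$ starts at zero and is nondecreasing. No algorithm decides, given $\xi^0\in X$, whether $\xi_1^t>0$ for some $t$.*

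## 3. SVM$^{light}$ algorithm and its proximal point modification

We use the working set selection (WSS) rule of ref. [6].

**WSS rule.** Take $q_1$ indices of $R(\alpha^k)$ with the largest values $v_i(\alpha^k)$, and $q_2$ indices of $S(\alpha^k)$ with the smallest values. If a set has too few elements, take all of them. The working set $W^k$ is the union of the two lists.

For $\tau\ge0$, the subproblem at iteration $k$ is

$$\min\ f(\alpha)+\tau\|\alpha-\alpha^k\|^2\qquad\text{s.t.}\quad\alpha\text{ feasible for (1)},\quad\alpha_i=\alpha_i^k\ \ (i\notin W^k). \tag{4}$$

DECOMPOSITION ALGORITHM

**Data:** a feasible $\alpha^0$, $\tau\ge0$, $\epsilon\ge0$. Set $k=0$.

**While** $\mathrm{gap}(\alpha^k)>\epsilon$

1. Choose $W^k$ by the WSS rule.
2. Let $\alpha^{k+1}$ be a KKT point of (4) at which the objective of (4) is at most $f(\alpha^k)$.
3. Set $k=k+1$.

**end while**

The case $\tau=0$ is *SVM$^{light}$ algorithm*. The case $\tau>0$ is the proximal point decomposition (*PPD*) algorithm of ref. [6]. Step 2 admits global minimizers as well as the output of local descent methods. SVM$^{light}$ algorithm has the same runs, up to scaling, on equivalent problems.

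Put $d^k=\alpha^{k+1}-\alpha^k$. The KKT conditions of (4) give a scalar $\lambda$ such that

$$v_i(\alpha^{k+1})-2\tau y_id_i^k\ \begin{cases}\le\lambda&\text{if } i\in W^k\cap R(\alpha^{k+1}),\\ \ge\lambda&\text{if } i\in W^k\cap S(\alpha^{k+1}).\end{cases} \tag{5}$$

We call a run *forced* if, at every iteration, the WSS rule admits only one working set and (4) has only one KKT point. A forced run depends neither on tie-breaking nor on the inner solver.

## 4. Convergence analysis

Let $\Delta$ be the difference between $f(\alpha^0)$ and the optimal value of (1). We first bound the gap by the recent variation of the gradient.

LEMMA 1 *Suppose that iterations $k,\ldots,k'-1$ are performed, where $k'=k+l-1$. Then*

$$\mathrm{gap}(\alpha^{k'})\le(l-1)\rho,\qquad\text{where}\quad\rho=\sum_{t=k}^{k'-1}\big(2\|Qd^t\|_\infty+4\tau\|d^t\|_\infty\big).$$

*Proof* Suppose not, and sort the numbers $v_i(\alpha^{k'})$. Between the two that define the gap, some consecutive pair differs by more than $\rho$. Cut the indices there into an upper class $U$ and a lower class $V$, and put

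$$U_t=U\cap R(\alpha^t),\qquad V_t=V\cap S(\alpha^t).$$

Both $U_{k'}$ and $V_{k'}$ are nonempty. For $i\in U$, $j\in V$ and $k\le t\le k'$ we have

$$v_i(\alpha^t)-v_j(\alpha^t)>4\tau\sum_{s=k}^{k'-1}\|d^s\|_\infty\ge0. \tag{6}$$

By (5) and (6), for $k\le t<k'$ the set $W^t$ cannot meet both $U_{t+1}$ and $V_{t+1}$.

Assume that $U_{t+1}$ and $V_{t+1}$ are nonempty, and suppose that $i\in U_{t+1}\setminus U_t$. Then $\alpha_i$ has changed, so $i\in W^t$. As $i\notin R(\alpha^t)$, it was selected from $S(\alpha^t)$. The WSS rule and (6) give $V_t\subseteq W^t$. The indices in $V_{t+1}\setminus V_t$ also lie in $W^t$, so $V_{t+1}\subseteq W^t$. Then $W^t$ meets both sets, which is impossible. Hence $U_{t+1}\subseteq U_t$, and symmetrically $V_{t+1}\subseteq V_t$.

In particular, $U_t$ and $V_t$ are nonempty, and by (6) the set $W^t$ meets both. One of the two inclusions is therefore strict. Backward induction gives $|U_k|+|V_k|\ge2+(l-1)>l$, a contradiction. ■

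For later comparison, we record a quantitative form of the termination result of ref. [6].

PROPOSITION 3 *For every symmetric $Q$ and all $\tau,\epsilon>0$,* PPD *algorithm stops within $l+4l^4(\|Q\|+2\tau)^2\Delta/(\tau\epsilon^2)$ iterations.*

*Proof* Step 2 gives $\tau\|d^t\|^2\le f(\alpha^t)-f(\alpha^{t+1})$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathrm{gap}(\alpha^{k'})\le2l^{3/2}(\|Q\|+2\tau)\sqrt{(f(\alpha^k)-f(\alpha^{k'}))/\tau}.$$

Thus any $l-1$ consecutive iterations that end with a gap above $\epsilon$ decrease $f$ by at least $\tau\epsilon^2/(4l^3(\|Q\|+2\tau)^2)$. The total decrease is at most $\Delta$. ■

When $\tau=0$, a small decrease no longer implies a short step. However, a step with small decrease and large gap leaves one working variable almost fixed. This frees a place in the block for an outside index, and so controls the whole gradient. Fix $L>0$ with $L\ge\eta+\max_i|q_{ii}|$, and let

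$$D_k=2\big(f(\alpha^k)-f(\alpha^{k+1})\big)+\eta qC^2.$$

LEMMA 2 *Let $\tau=0$ and $\epsilon>0$. If $\mathrm{gap}(\alpha^k)>\epsilon$ and $LD_k\le\epsilon^2/64$, then $\|Qd^k\|_\infty\le2\sqrt{LD_k}$.*

*Proof* We omit the index $k$ from $d$, $D$ and $W$. Let $H=Q+\eta I$. Its principal submatrices of order at most $q$ are positive semidefinite, so its entries are at most $L$ in modulus.

If $y_id_i>0$ then $i\in S(\alpha^{k+1})$, and if $y_id_i<0$ then $i\in R(\alpha^{k+1})$. Expanding $f$ at $\alpha^{k+1}$ and using (5) and $y'd=0$, we obtain

$$2\sum_{i\in W}|v_i(\alpha^{k+1})-\lambda|\,|d_i|+d'Hd=2\big(f(\alpha^k)-f(\alpha^{k+1})\big)+\eta\|d\|^2\le D. \tag{7}$$

Both terms on the left are nonnegative. For $h\in W$, the Cauchy–Schwarz inequality for $H_{WW}$ gives

$$|(Qd)_h|\le\sqrt{LD}+\eta C\le2\sqrt{LD}\le\epsilon/4.$$

The set $W$ contains two indices attaining $\mathrm{gap}(\alpha^k)$. Their values at $\alpha^{k+1}$ still differ by more than $\epsilon/2$. So one of them, say $i$, has $|v_i(\alpha^{k+1})-\lambda|>\epsilon/4$, and (7) yields $|d_i|\le2D/\epsilon$.

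Let $\hat d$ be $d$ with its $i$th component set to zero. Then $(\hat d'H\hat d)^{1/2}\le\sqrt D+\sqrt L\,|d_i|$. For $h\notin W$, the set $(W\setminus\{i\})\cup\{h\}$ has at most $q$ elements. The Cauchy–Schwarz inequality on this block gives

$$|(Qd)_h|\le|(H\hat d)_h|+L|d_i|\le\sqrt{LD}+2L|d_i|\le\sqrt{LD}+4LD/\epsilon\le2\sqrt{LD}.\qquad■$$

PROPOSITION 4 *Let $Q$ be symmetric and $q_1,q_2\ge1$.*

(i) *If $\epsilon>0$ and $\epsilon\ge l^2C\sqrt{32\,qL\eta}$, then SVM$^{light}$ algorithm stops within $l+64\,l^4L\Delta/\epsilon^2$ iterations.*

(ii) *If $\eta=0$ and the algorithm with zero tolerance does not stop, then every limit point of $\{\alpha^k\}$ is a KKT point.*

*Proof* (i) Suppose that the gap exceeds $\epsilon$ at $\alpha^k,\ldots,\alpha^{k+l-1}$. We claim that

$$\sum_{t=k}^{k+l-2}D_t\ge\frac{\epsilon^2}{16\,l^3L}. \tag{8}$$

Otherwise Lemma 2 applies to each of these iterations. Lemma 1 then gives

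$$\mathrm{gap}(\alpha^{k+l-1})\le4l\sum_t\sqrt{LD_t}\le4l^{3/2}\Big(L\sum_tD_t\Big)^{1/2}<\epsilon,$$

a contradiction. The terms $\eta qC^2$ account for at most half of the right side of (8). Hence these iterations decrease $f$ by at least $\epsilon^2/(64\,l^3L)$, and the bound follows.

(ii) Fix any $\epsilon>0$. Since $f(\alpha^k)$ converges, $D_k\to0$. By (8), for large $k$ there is a first $k'\in[k,k+l-1]$ with $\mathrm{gap}(\alpha^{k'})\le\epsilon$. Lemma 2 shows that $Q(\alpha^{k'}-\alpha^k)\to0$. As $f(\alpha^{k'})-f(\alpha^k)\to0$, we also have $\nabla f(\alpha^k)'(\alpha^{k'}-\alpha^k)\to0$.

Let $\beta$ be feasible, and let $M$ be the minimum of $v_j(\alpha^{k'})$ over $S(\alpha^{k'})$. Then

$$-\nabla f(\alpha^{k'})'(\beta-\alpha^{k'})=\sum_i\big(v_i(\alpha^{k'})-M\big)\,y_i(\beta_i-\alpha_i^{k'})\le lC\epsilon.$$

Every limit point $\bar\alpha$ therefore satisfies $\nabla f(\bar\alpha)'(\beta-\bar\alpha)\ge-lC\epsilon$. Since $\epsilon$ and $\beta$ are arbitrary, $\bar\alpha$ is a KKT point. ■

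## 5. A class of counterexamples

In the construction, two masses of about one unit take turns jumping over each other around a ring. Each jump gains almost nothing, but it changes the gradient of the other variables by a fixed amount. Small variables called *drivers* make the next jump profitable. Small variables called *decoys* fill the list taken from $S$, so that a large violating variable is never selected. A third kind, the *registers*, will be used in section 6.

By the symmetry $y\mapsto-y$, we may assume $q_1\ge q_2$. Given $\epsilon\in(0,1]$, set

$$\theta=\frac{2\epsilon}{7},\qquad\zeta=\frac{\theta^2}{4000\,q_1},\qquad\zeta_k=2^{-k}\zeta.$$

Let $T\ge8$ be a multiple of 4. Phases and ring positions are read modulo $T$.

### 5.1 The small variables

The small variables, called *cells*, form a vector $z$. Each cell has a *phase*. At time $k$, the cells of phase $k$ are *written* and the registers of phase $k+T/2$ are *erased*. These cells are called *active* at time $k$.

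There are $q_2$ decoys of each phase. For the other cells we allow two arrangements:

* there are no registers, and there are $q_1-3\ge1$ drivers of each phase;
* exactly one register is active at each time, and there are $q_1-4\ge1$ drivers of each phase.

A matrix $B$ and a vector $z^0\ge0$ define the sequence

$$z_i^{k+1}=\begin{cases}((Bz^k)_i)_+&\text{if $i$ is written at time $k$},\\0&\text{if $i$ is erased at time $k$},\\z_i^k&\text{otherwise.}\end{cases} \tag{9}$$

A *chain* with ratio $\rho\in(0,1/2]$ and scale $\mu>0$ consists of $T$ cells $c_0,\ldots,c_{T-1}$, where $c_n$ has phase $n$ and initial value $\mu\rho^n$. The entries of $B$ joining $c_n$ to $c_{n\pm1}$ equal $\rho^{T-1}/(1+\rho^{T-2})$. If the chain has no other couplings, (9) shows by induction that at time $k$

$$c_{k+j}=\mu\rho^{k+j},\qquad0\le j<T. \tag{10}$$

We require three conditions.

**(C1)** $B$ is symmetric, its absolute row sums are at most $1/2$, and $B_{ij}=0$ whenever $i$ and $j$ are active at the same time (in particular when $i=j$).

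**(C2)** The drivers form chains with ratio $1/2$ and scale $\zeta$, and have no other couplings.

**(C3)** For every $k$, the decoys and registers in $z^k$ sum to at most $\zeta_k/100$.

These conditions imply $\|z^k\|_1\le2q_1\zeta_k$.

Next we define a matrix $P$, with one row for each cell and one column for each ring position. For a cell $i$ of phase $n$, set $P_{i,n+j}=1$, except in the following cases.

| Cell | Offsets $j$ | Values $P_{i,n+j}$ |
|---|---|---|
| driver | $0,\ 1,\ 2$ | $0,\ 0,\ 0$ |
| register | $0,\ 1,\ 2,\ T/2,\ T/2+1$ | $0,\ 0,\ 0,\ 0,\ 0$ |
| decoy | $-2,\ -1,\ 0,\ 1,\ 2$ | $2,\ -1,\ 4,\ 0,\ 0$ |

Let $\pi_i(k)=P_{ik}+P_{i,k+1}$. The table gives the following facts at time $k$.

**(P1)** Active decoys have $\pi_i(k)=4$, and all other cells have $\pi_i(k)\in\{0,1,2,3\}$. The value is zero exactly for active drivers, active registers and cells of phase $k-1$.

**(P2)** An active cell has $P_{ik}\ge0$ and $P_{i,k+1}=0$. It has $P_{i,k+2}=0$ if it is written, and $P_{i,k+2}=1$ if it is erased.

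### 5.2 The quadratic program

Let $u$ consist of the cells $z$, ring variables $r_0,\ldots,r_{T-1}$, two buffers $b_0,b_1$ and one more variable $w$. For $h\in\{0,1\}$, *half* $h$ consists of $b_h$, the $r_n$ with $n\equiv h\pmod 2$, and the cells whose phase has parity $h$. Since $T/2$ is even, all cells active at time $k$ lie in half $k\bmod2$, which we call the active half.

Let $\psi(u)$ be the sum of half 0 minus the sum of half 1. Let $\sigma(u)=\sum_n(-1)^nc_n$, for one fixed chain of drivers. Define the quadratic forms

$$\begin{aligned}F_0(u)={}&\frac12\sum_{h=0}^1\Big(\sum_{n\equiv h\ (\mathrm{mod}\ 2)}r_n-w\Big)^2+\frac\theta2w^2+\frac12z'(I-B)z\\&+\theta z'Pr+\theta^2\sum_{\substack{n\text{ even},\ m\text{ odd}\\m\ne n\pm1}}r_nr_m,\\[4pt]F(u)={}&F_0(u)-\kappa\psi(u)\sigma(u)+2T\kappa^2\psi(u)^2,\qquad\kappa=400\,q_1.\end{aligned}$$

In problem (1), take $\alpha=(u,\alpha_l)$, $y=(1,\ldots,1,-1)$ and $C=5$, and define $Q$ by $\frac12\alpha'Q\alpha=F(u)$.

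LEMMA 3 *Under* (C1), $\mathrm{eig}_{\min}(Q)\ge-2\theta^2(2\|P\|^2+T)$.

*Proof* We have $\frac12z'(I-B)z\ge\frac14\|z\|^2$ and $|\sigma|\le\sqrt T\|z\|$. Moreover,

$$\kappa|\psi\sigma|\le\tfrac18\|z\|^2+2T\kappa^2\psi^2,\qquad\theta|z'Pr|\le\tfrac18\|z\|^2+2\theta^2\|P\|^2\|r\|^2.$$

The last term of $F_0$ is at least $-\theta^2T\|r\|^2$. Adding these bounds gives $F(u)\ge-\theta^2(2\|P\|^2+T)\|r\|^2$ for all real $u$. ■

We say that a feasible $\alpha$ is *in position $k$* if $\alpha_l=5$, $w=1$, $z=z^k$, each half sums to 2, and

$$r_n=0\ \ (n\ne k,k+1),\qquad|r_k-1|\le16\,q_1\zeta_k,\qquad|r_{k+1}-1|\le8\,q_1\zeta_k.$$

The starting point $\alpha^0$ is the point in position 0 with $r_0=r_1=1$.

### 5.3 The iterations

LEMMA 4 *Assume* (C1)–(C3), *let $\tau=0$, and let $\alpha$ be in position $k$.*

(i) *If all active decoys are zero, then $\mathrm{gap}(\alpha)<\epsilon$.*

(ii) *If all active decoys are positive, then $\mathrm{gap}(\alpha)>\epsilon$ and the working set is unique. The subproblem has exactly one KKT point, and this point is in position $k+1$.*

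*Proof* Let $g=\nabla F(u)$. The components of $u$ have $v_i=1-g_i$. They all belong to $R(\alpha)$, and the positive ones form $S(\alpha)$. The index $l$ belongs only to $R(\alpha)$ and has $v_l=-1$. We treat the selection and the subproblem in turn.

a. *The selection.* Let $\bar g$ be the gradient of $F_0$ at the point with $z=0$, $w=r_k=r_{k+1}=1$ and all other ring variables zero. Its components are

* $0$ for the buffers and for $r_{k-1},r_k,r_{k+1},r_{k+2}$;
* $\theta^2$ for the other ring variables;
* $\theta\pi_i(k)$ for cell $i$;
* $\theta$ for $w$.

In units of $q_1\zeta_k$, the components of $\nabla F_0(u)-\bar g$ are bounded in modulus by $16+8+16$ for ring variables, by $3+4(16+8)$ for cells, and by $16+8$ for $w$. Thus

$$\|\nabla F_0(u)-\bar g\|_\infty\le100\,q_1\zeta_k. \tag{11}$$

Since $\psi(u)=0$, we have $g=\nabla F_0(u)-\kappa\sigma(u)\nabla\psi$. By (10), $(-1)^k\sigma(u)\in[\zeta_k/2,\zeta_k]$. The last term therefore lowers all components in the active half, and raises all those in the other half, by an amount between $200\,q_1\zeta_k$ and $400\,q_1\zeta_k$. In particular,

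$$\|g-\bar g\|_\infty\le500\,q_1\zeta_k\le\theta^2/8. \tag{12}$$

Each component of $\bar g$ is either zero or at least $\theta^2$. By (11) and (12), $g_i<0$ for the variables of the active half with $\bar g_i=0$, and $g_i>0$ for all others. By (P1), the former are the buffer $b$ of the active half, $r_k$, $r_{k+2}$, and the active drivers and register. There are exactly $q_1$ of them, so they form the list taken from $R(\alpha)$.

By (P1) and (12), active decoys have $g_i\ge4\theta-\theta/8$, and all other variables have $g_i\le3\theta+\theta/8$. Also $-\theta/8\le\min_ig_i<0$. In case (i), the gap is at most $13\theta/4<\epsilon$. In case (ii), it exceeds $31\theta/8>\epsilon$, and the $q_2$ active decoys form the list taken from $S(\alpha)$.

b. *The subproblem.* Its variables are $b$, $r_k$, $r_{k+2}$ and the active cells. They lie in one half and their sum is fixed. Hence $\psi$ stays zero, the upper bounds are inactive, and the objective equals $F_0$ up to a constant.

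Consider any KKT point, and let $z$ and $r$ now denote its components. There is a scalar $\lambda$ such that each of these variables has partial derivative of $F_0$ at least $\lambda$, with equality if the variable is positive. The derivative for $b$ is zero, so $\lambda\le0$. By (C1) and (P2), the other derivatives are

$$\frac{\partial F_0}{\partial z_i}=z_i-(Bz^k)_i+\theta\big(P_{ik}r_k+P_{i,k+2}r_{k+2}\big), \tag{13}$$

$$\frac{\partial F_0}{\partial r_n}=r_k+r_{k+2}-1+\theta(P'z)_n,\qquad n=k,\ k+2. \tag{14}$$

From (13) and (P2), every active cell satisfies $z_i\le((Bz^k)_i)_+$. A written cell is thus at most $z_i^{k+1}$, and an erased register is at most $\zeta_k/200$. So the decoys and registers sum to at most $\zeta_k/50$, and $\|z\|_1\le2q_1\zeta_k\le\theta^2/2000$.

From (14) and $\lambda\le0$ we get $r_k+r_{k+2}\le1+4\|z\|_1$. It follows that $b\ge1-5\|z\|_1>0$, and hence $\lambda=0$.

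Now consider $(P'z)_k-(P'z)_{k+2}$. By the table and (10), each chain of drivers contributes

$$c_{k+1}+c_{k+2}-c_{k-1}-c_{k-2}=\zeta_k\big(\tfrac34-3\cdot2^{1-T}\big)\ge\zeta_k/2.$$

The other cells contribute at most $5\zeta_k/50$ in modulus. Therefore $\partial F_0/\partial r_k>\partial F_0/\partial r_{k+2}\ge0$, and so $r_k=0$. Equation (14) then gives $r_{k+2}\ge1-4\|z\|_1>1/2$, and consequently

$$r_{k+2}=1-\theta(P'z)_{k+2}. \tag{15}$$

By (13) and (P2), a written cell equals $((Bz^k)_i)_+$, and an erased register equals $((Bz^k)_i-\theta r_{k+2})_+=0$. Thus $z=z^{k+1}$. Then (15) determines $r_{k+2}$, and the equality constraint determines $b$. So there is at most one KKT point, and the global minimizer provides one.

Finally, $|r_{k+2}-1|\le4\|z^{k+1}\|_1\le8\,q_1\zeta_{k+1}$ and $|r_{k+1}-1|\le16\,q_1\zeta_{k+1}$. The new point is in position $k+1$. ■

PROPOSITION 5 *Let $\max\{q_1,q_2\}\ge4$, $l=8q-12$ and $C=5$. There is a constant $c$, depending only on $q_1,q_2$, with the following property. For every $\epsilon\in(0,1]$ there are a problem* (1) *with*

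$$\max_{i,j}|q_{ij}|\le c,\qquad\mathrm{eig}_{\min}(Q)\ge-c\,\epsilon^2,$$

*and a starting point from which the run of SVM$^{light}$ algorithm is forced, $\mathrm{gap}(\alpha^k)>\epsilon$ for all $k$, and no limit point is a KKT point.*

*Proof* Take $T=8$ and no registers. Let the decoys form $q_2$ chains with ratio $1/2$ and scale $\zeta/(200\,q_2)$. Conditions (C1)–(C3) hold, and the number of variables is $8(q_1-3+q_2)+8+4=8q-12$. The bounds on $Q$ follow from its definition and Lemma 3.

By (10), the decoys are always positive. Lemma 4 then shows that the run is forced, that $\alpha^k$ is in position $k$, and that its gap exceeds $\epsilon$. At every limit point $w=b_0=1$, so both variables are strictly between their bounds. By (12), their components of $\nabla F$ are $\theta$ and $0$. The KKT conditions therefore fail. ■

In these examples $l$, $q$ and $C$ are fixed, $L$ can be kept bounded, and $\eta\le c\,\epsilon^2$. Hence, for $\max\{q_1,q_2\}\ge4$, the factor $\sqrt\eta$ in Proposition 4 cannot be replaced by any function that is $o(\sqrt\eta)$ as $\eta\to0$.

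## 6. On the stopping criterion

Proposition 4 gives a sufficient condition for termination. We now show that, for larger working sets, no computable condition is both necessary and sufficient.

PROPOSITION 6 *Let $\max\{q_1,q_2\}\ge5$ and let $\epsilon\in(0,1]$ be rational. There is a problem* (1) *with rational data for which no algorithm decides, given a rational feasible $\alpha^0$, whether SVM$^{light}$ algorithm stops. This holds even if only starting points with forced runs are considered.*

*Proof* Take $A$, $\nu$ and $X$ from Proposition 2, and let $T=6\nu$. We choose the cells so that (9) reproduces the recursion $\xi^{t+1}=(A\xi^t)_+$.

a. *The cells.* The registers form three layers of $\nu$ cells, numbered modulo 3. Round $t$ consists of the times $2\nu t,\ldots,2\nu t+2\nu-1$. In its first $\nu$ times the cells of layer $t+1$ are written, one at a time. In its last $\nu$ times the cells of layer $t$ are erased, in the same order. Each register is thus erased $3\nu=T/2$ steps after it is written, and exactly one register is active at each time.

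Fix a rational $\gamma>0$ with $\gamma(\|A\|_1+\|A\|_\infty+q_2)\le2^{-T}$. The block of $B$ with rows in layer $t+1$ and columns in layer $t$ is $\gamma A$, and the opposite block is $\gamma A'$. The drivers are as in (C2), and the decoys form $q_2$ chains with ratio $\gamma$. Let $z_*$ be the first register of layer 0. We join $z_*$ to each decoy of phase 0 by symmetric entries $-\gamma$. All other entries of $B$ are zero.

The register $z_*$ is active only at the times $4\nu$ and $\nu$ modulo $T$, so it is never active together with those decoys. Hence (C1) holds. The resulting matrix $Q$ is rational and does not depend on $\xi^0$.

Given $\xi^0\in X$, put

$$\omega=\frac{\zeta}{100\,\big(1+2\nu\,4^\nu\|\xi^0\|_\infty\big)}.$$

Start layer 0 at $\omega\xi^0$ and the other layers at zero. Give the decoy chains the scale $\omega/(2q_2)$.

We check (C3). The entries $-\gamma$ can only lower a written value. So the decoys never exceed the values (10), and at time $k$ they sum to at most $\omega2^{-k}$. While layer $t+1$ is being written, layer $t+2$ is zero. By induction, during round $t$ at most $2\nu$ registers are nonzero, and each is at most $\omega\|\xi^0\|_\infty2^{-Tt}$. Since $2^{-Tt}\le4^\nu2^{-k}$ during that round, (C3) follows.

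b. *Suppose that $\xi_1^t=0$ for all $t$.* We claim that at the start of round $t$, layer $t$ equals $\omega\gamma^t\xi^t$ and the other layers vanish. The only write that is not immediate from (9) is that of $z_*$. Its input from the previous layer is nonpositive, because $\xi_1^t=0$, and the decoys only lower it. So $z_*$ stays zero, as required. The decoys then follow (10) and remain positive. By Lemma 4, the run is forced and never stops.

c. *Suppose that $\xi_1^t>0$ for some $t$.* As $\xi_1^t$ is nondecreasing and starts at zero, there is a first multiple of 3, say $t\ge3$, with $\xi_1^t\ge1$. Put $k_1=2\nu t$, which is a multiple of $T$.

The description in part b holds until $z_*$ is written in round $t-1$. At that moment each decoy of phase 0 equals $\omega\gamma^{k_1}/(2q_2)$, so the written value satisfies

$$z_*\ge\omega\gamma^t-\omega\gamma^{k_1+1}/2\ge\omega\gamma^t/2.$$

This value is still present at time $k_1$. Each decoy of phase 0 then receives

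$$\Big(\frac{\omega\gamma^{k_1+T}}{2q_2}-\gamma z_*\Big)_+=0.$$

The decoys that are active at times before $k_1+T$ hold initial values or values written before time $k_1$, so they are positive. At time $k_1+T$ all active decoys are zero. By Lemma 4, the run is forced and stops at that iteration.

The map $\xi^0\mapsto\alpha^0$ is computable, and the algorithm stops if and only if $\xi_1^t>0$ for some $t$. Proposition 2 completes the proof. ■

It follows that no computable function of $\alpha^0$ bounds the number of iterations of those runs that do stop. Such a bound would decide the problem by a finite simulation of (9). On the same problem, for any fixed $\tau>0$, Proposition 3 bounds the number of iterations of PPD algorithm by one constant for all starting points.

The starting points used so far are special. At the customary point $\alpha^0=0$, all indices of $R$ are tied, as are those of $S$, so the first working set is a matter of convention. The following lemma is proved in the Appendix.

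LEMMA 5 *Let $q_1=q_2$, and take a problem and starting point constructed in section 5.2 under* (C1)–(C3). *There is a larger problem* (1) *on which SVM$^{light}$ algorithm, started at zero with a suitable first working set, behaves as follows. Without stopping, it brings the variables $u$ to their prescribed starting values. It then repeats the original run, with the same gaps. Apart from the choice of the first working set, the run is forced. For rational data, the larger problem is rational and computable.*

PROPOSITION 7 *Let $q_1=q_2=q/2$, $\alpha^0=0$ and $\epsilon\in(0,1]$.*

(i) *Let $q\ge8$ and fix a sigmoid kernel with $a>0$. There are a training set, a bound $C$ and a first working set for which SVM$^{light}$ algorithm never stops and has no KKT limit point.*

(ii) *Let $q\ge10$, let $\epsilon$ be rational, and let ties be broken by smallest index. It is undecidable, given rational $Q$, $y$ and $C$, whether SVM$^{light}$ algorithm stops.*

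*Proof* For (i), apply Lemma 5 to the example of Proposition 5, and then apply Proposition 1. The variables $w$ and $b_0$ still violate the KKT conditions at every limit point. For (ii), apply Lemma 5 to the starting points in the proof of Proposition 6, and give the smallest indices to the variables of the first working set. ■

## 7. Conclusion and remarks

When all blocks of order at most $q$ are positive semidefinite, SVM$^{light}$ algorithm needs no proximal point term. For even $q\ge8$, an arbitrarily small negative eigenvalue can destroy convergence, and the accuracy that can be guaranteed is of order $\sqrt\eta$. For even $q\ge10$, the term proposed by Palagi and Sciandrone turns an algorithm with undecidable termination into one with an explicit iteration bound.

The results have three limitations.

1. The counterexamples do not cover $\max\{q_1,q_2\}\le3$. In particular, the sizes $q=4$ and $q=6$ of the original rule remain open for general symmetric $Q$.
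2. The sharpness of Proposition 4 concerns only its dependence on $\eta$. We have not tried to optimize the powers of $l$.
3. The examples rely on exact relations among the data and on exact arithmetic. They concern the algorithm as studied in the convergence literature, without the heuristics of the software, and we do not claim that they are stable under perturbation.

## Appendix A

*Proof of Proposition 1* For a nonzero $\beta\in\mathbb R^l$ with $e'\beta=0$, Frullani's integral gives

$$-\sum_{i,j}\beta_i\beta_j\log(i+j)=\int_0^\infty\Big(\sum_i\beta_i\exp(-it)\Big)^2\frac{dt}{t}>0.$$

Put $N_{ij}=i+j-s\,y_iy_jq_{ij}$. For small $s>0$ these numbers are positive, and $(-\log N_{ij})$ is still positive definite on the subspace $e'\beta=0$. It therefore becomes positive definite on $\mathbb R^l$ when a large multiple of $ee'$ is added. Now

$$2\tanh^{-1}(1-\delta N_{ij})=\log(2/\delta)-\log N_{ij}+\log(1-\delta N_{ij}/2).$$

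As $\delta\downarrow0$, the first term tends to infinity and the last to zero. So for small $\delta$ the matrix with entries $(\tanh^{-1}(1-\delta N_{ij})-a_0)/a$ is positive definite. It is the Gram matrix of points $x^i\in\mathbb R^l$, which satisfy $K(x^i,x^j)=1-\delta N_{ij}$.

The corresponding Hessian is $\tilde Q=\delta sQ+yp'+py'$, where $p_i=y_i(\frac12-\delta i)$. Take the bound $C/(\delta s)$ and put $\tilde\alpha=\alpha/(\delta s)$. Since $y'\alpha=0$, we have $\tilde Q\tilde\alpha=Q\alpha+(p'\tilde\alpha)y$. Thus all the $v_i$ are shifted by the same amount, and $f$ is divided by $\delta s$. ■

*Proof of Proposition 2* A counter machine has finitely many states and finitely many nonnegative integer counters. Each state other than the halting state is of one of two types. It may increment a counter and move to a given state. Or it may test a counter, moving to one state if the counter is zero, and otherwise decrementing it and moving to another. There is a fixed machine whose halting, as a function of the initial counters, is undecidable [18].

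Let $\xi$ consist of a component $\xi_1$, the counters, components $a_s$ and $\hat a_s$ for each state $s$, and a component $o_s$ for each test state. Give each transition out of $s$ a weight: $\hat a_s$ for an increment, $o_s$ for a zero branch, and $\hat a_s-o_s$ for a decrement. The matrix $A$ performs the following assignments simultaneously, after which positive parts are taken:

* $\hat a_s\leftarrow a_s$, and $o_s\leftarrow a_s-(\text{the counter tested in }s)$;
* $a_s\leftarrow$ the sum of the weights of the transitions into $s$;
* each counter gains the weights of its increments and loses the weights of its decrements;
* $\xi_1\leftarrow\xi_1+a_{\rm halt}$.

Let $X$ consist of the vectors with arbitrary counters, $a_s=1$ for the initial state, and all other components zero. Suppose that $a$ indicates the current state and $\hat a=o=0$. One step moves the indicator to $\hat a$, and sets $o_s=1$ exactly when the current state $s$ tests a zero counter. The next step performs the transition and clears $\hat a$ and $o$. Hence $\xi_1$ is nondecreasing, and it becomes positive if and only if the machine halts. An idle component makes $\nu$ even if necessary. ■

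*Proof of Lemma 5* Let $\bar u$ be the prescribed starting value of $u$. Number its positive components other than $w$ as $1,\ldots,n$, and let $e^{(i)}$ denote coordinate vectors. Add to $F$ a multiple of $(w-1)^2$ so large that the resulting function $\tilde F$ is strictly convex along each direction $e^{(j)}-e^{(w)}$. This does not affect the original run, in which $w=1$. Put

$$u^{[0]}=Ce^{(w)},\qquad u^{[j]}=u^{[j-1]}+\bar u_j\big(e^{(j)}-e^{(w)}\big),$$

so that $u^{[n]}=\bar u$. Define vectors $p_{2n}=0$ and, for $j=1,\ldots,n$,

$$p_{2j-2}=e^{(w)}-e^{(j)}-\nabla\tilde F(u^{[j-1]}),\qquad p_{2j-1}=-\nabla\tilde F(u^{[j]}).$$

Replace the variable $\alpha_l$ by groups $G_0,\ldots,G_{2n}$ of new variables. The group $G_0$ has $q_1-1$ positive and $q_1$ negative labels. For $t\ge1$, the group $G_t$ has $q_1-1$ labels of each sign if $t$ is odd, and $q_1$ of each sign if $t$ is even. Let $s_t$ be the mean of $\alpha_i/C$ over $G_t$, with $s_{-1}=1$, and define

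$$\varphi(\alpha)=\tilde F(u)+\Big(p_0+\sum_{t=1}^{2n}s_t(p_t-p_{t-1})\Big)'u+3\Gamma\sum_{t=0}^{2n}(1-2s_{t-1})\sum_{i\in G_t}\alpha_i.$$

Here $\Gamma\ge1$ bounds the moduli of all partial derivatives of the sum of the first two terms on the box $0\le\alpha\le Ce$.

a. *Iterations $1,\ldots,2n$ for the objective $\varphi$.* Suppose that before iteration $t$ the groups $G_0,\ldots,G_{t-1}$ are at $C$, the others are at zero, and $u=u^{[\lfloor t/2\rfloor]}$. The partial derivatives of $\varphi$ are at most $-2\Gamma$ on $G_0,\ldots,G_t$, and at least $2\Gamma$ on the later groups. Both rankings of the WSS rule therefore put $G_t$ first, the variables $u$ next, and the other groups last. The gap is at least $4\Gamma>\epsilon$.

If $t$ is even, the working set is $G_t$. If $t=2j-1$, the gradient with respect to $u$ is $e^{(w)}-e^{(j)}$, so the working set consists of $G_t$, $u_j$ and $w$.

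Consider a KKT point of the subproblem. If a positively labelled variable of $G_t$ were below $C$, then (5) would put all the negatively labelled ones at $C$ and, for odd $t$, would give $u_j=w=0$. If a negatively labelled one were below $C$, then (5) would put all the positively labelled ones at $C$ and, for odd $t$, would give $u_j=w=C$. Both cases violate the equality constraint, so all of $G_t$ is at $C$. For odd $t$, strict convexity and the choice of $p_{2j-1}$ then give $u=u^{[j]}$.

After iteration $2n$, we have $u=\bar u$ and the gradient with respect to $u$ is $\nabla\tilde F(u)$. The new variables are ranked last from then on. The original run therefore follows, with the same gaps.

b. *The linear term and iteration 0.* Write $\varphi=\frac12\alpha'H\alpha+p'\alpha+\text{const}$. Let $\chi$ be the mean of $\alpha_i/C$ over the negatively labelled variables of $G_0$. For a large constant $\Lambda$, set

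$$f(\alpha)=\tfrac12\alpha'H\alpha+\chi\,(p+e)'\alpha-\Lambda\chi^2-e'\alpha.$$

This objective has the form (1). When $\chi=1$, it has the same partial derivatives as $\varphi$, except for the variables that define $\chi$. Their derivatives are at most $-2\Gamma$ if $\Lambda$ is large. So part a applies to $f$.

At $\alpha=0$, choose the working set consisting of $G_0$ and $w$, which has $q_1$ labels of each sign. At every feasible point of this subproblem, all variables are at most $q_1C\chi$. If $\chi<1$, one variable of each label can be increased. The derivative of $f$ in that direction is

$$-2+O(\chi)-\frac{2\Lambda\chi}{q_1C},$$

where the implied constant does not depend on $\Lambda$. For large $\Lambda$ this is negative. The only KKT point thus has all working variables at $C$, which is the state required before iteration 1. For rational data, all the constants can be chosen rational by explicit bounds. ■
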